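# FedGAN Tracks the Centralized ODE: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Rasouli, Sun and Rajagopal on FedGAN: the averaged parameters almost surely track the ODE of the centralized GAN, forward and backward in time. We move the total gradient noise into the initial condition. The resulting curve stays close to every agent, and its distance from the ODE solution is controlled by one inequality, $|\dot f|\le Lf$. Beyond elementary analysis and probability, the proof uses only the convergence of $L^2$-bounded martingales. It needs no bound on gradient divergence and extends to growing synchronization intervals. We also show by example that the theorem's "bounded variance" assumption has to mean a second moment, although it was displayed as a first moment.

## 1 Introduction

FedGAN [1] trains a generative adversarial network (GAN) on data held by several agents. Each agent updates its own generator and discriminator, and an intermediary averages the parameters every $K$ steps. When the agents' data are not identically distributed, they follow different vector fields between synchronizations. Theorem 1 of [1] states that their average nevertheless follows the ODE of a GAN trained on the pooled data. The other convergence results of that paper rest on this theorem.

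The proof in [1] has several stages. Two lemmas compare the agents with a centralized recursion that is restarted in every round. Gronwall's inequality bounds the ODE solution, and that bound controls the error of discretizing the ODE. A second, discrete Gronwall inequality compares the two recursions on a grid. Interpolation extends the estimate off the grid, and the backward statement is left to an analogous argument.

Our proof has two steps. First, local steps tend to zero and no agent is more than $K$ steps from the last broadcast, so all agents approach the interpolated average. Second, adding all the noise at time zero gives a nearby curve whose velocity is exactly the average of the agents' true gradients. We compare this velocity with that of the ODE, agent by agent. We never bound or discretize the ODE solution, and there is no centralized recursion. All starting times and both directions of time are handled at once.

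Section 2 discusses earlier proofs and the ideas we borrow. We then describe the algorithm (Section 3.1) and state the results (Section 3.2). Section 4 gives two examples concerning the noise assumptions, and Section 5 concludes. The complete proof of the theorem is Appendix A. Appendix B contains extensions, which that proof does not use.

## 2 Literature Review

Three lines of work bear on our proof: the ODE method, distributed stochastic approximation, and changes of variable that absorb noise.

The ODE method goes back to Ljung [2]. The proof in [1] adapts Lemma 1 in Chapter 2 of Borkar [3]. Benaïm [4, Proposition 4.1] has a more compact argument. He writes the interpolated iterates as a perturbed integral equation and estimates two errors: the noise accumulated over a time window, and the gap between the piecewise constant and piecewise linear interpolations. These results concern a single recursion, so applying them to FedGAN requires control of a third error, the disagreement among agents.

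Distributed stochastic approximation is usually analyzed by proving agreement first and then treating the average as a perturbed centralized recursion [5, 6]. Bianchi, Fort and Hachem [6] do this for random gossip, including vanishing communication rates. Stich [7] studies local SGD through the average of the agents at every step, as we do. The closest later work we know is by Srihari, Paul and Bhikkaji [8]. They prove ODE tracking for federated averaging with bounded local iterates and client-specific learning rates $c_i/n^{\delta_i}$, $3/4<\delta_i\le1$, again by discretizing the ODE and applying both Gronwall inequalities. The shortest earlier route we know combines an agreement estimate with [4], which leaves the tracking argument inside the citation. Here disagreement and interpolation are settled by the same induction, and the tracking argument is given in full in a few lines.

Adding the tail of a convergent noise series to the iterates is a known device in Lyapunov analyses; see, for example, Delyon, Lavielle and Moulines [9]. Chandak [10] uses a related shift by averaged noise. Our differential inequality is a form of the classical estimate for approximate solutions of a Lipschitz ODE [11, Chapter 1]. We claim neither device as new. Our contribution is to arrange them so that noise, disagreement and interpolation all become errors of position, covered by a single $\varepsilon$.

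## 3 FedGAN Algorithm

### 3.1 Model and Algorithm

There are $B$ agents, and agent $i$ holds a fraction $p_i$ of the data. We write $z=(w,\theta)\in\mathbb R^d$ for the discriminator and generator parameters and use the Euclidean norm. The true gradients of agent $i$ form the vector field $q^i=(g^i,h^i)$. Pooling the data gives the centralized field $q=(g,h)=\sum_i p_iq^i$. At step $n$, agent $i$ has a mini-batch estimate $\tilde q^i_n$ of $q^i$. As in Theorem 1 of [1], the generator and discriminator share the deterministic learning rate $a(n)>0$.

> **Algorithm 1 (FedGAN [1]).** Fix $z_0$ and an integer $K\ge1$, and set $z_0^i=z_0$ for all $i$. For $n=0,1,\dots$:
>
> 1. Agent $i$ computes $\Delta^i_n=a(n)\tilde q^i_n(z^i_n)$ and sets $z^i_{n+1}=z^i_n+\Delta^i_n$.
> 2. If $K$ divides $n+1$, every $z^i_{n+1}$ is replaced by $\sum_jp_jz^j_{n+1}$.

For every $n$, define the average, the local noise and the averaged noise by
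$$z_n=\sum_ip_iz^i_n,\qquad \xi^i_n=\tilde q^i_n(z^i_n)-q^i(z^i_n),\qquad M_n=\sum_ip_i\xi^i_n .$$
Synchronization preserves the average, so
$$z_{n+1}-z_n=\sum_ip_i\Delta^i_n=a(n)\sum_ip_iq^i(z^i_n)+a(n)M_n. \tag{1}$$

### 3.2 Convergence Analysis

The assumptions are numbered as in [1].

- **(A1)** Each $q^i$ is $L$-Lipschitz.
- **(A2)** $\sum_na(n)=\infty$ and $\sum_na(n)^2<\infty$.
- **(A3)** $\{M_n\}$ is a martingale difference sequence for some filtration.
- **(A4)** $\sup_\ell\|z_{\ell K}\|<\infty$ almost surely.
- **(A5)** $\mathbb E\|\xi^i_n\|^2\le\sigma^2$ for all $i$ and $n$ (bounded variance).

Imposing (A1) on $g^i$ and $h^i$ separately, as [1] does, only changes $L$. We drop the gradient divergence bound $\|g^i-g\|\le\mu_g$ assumed there. We also do without two conditions used in the original proof, namely $h^i=h$ and a learning rate that is constant within each round.

**Remark 1.** Two points in the assumptions of [1] have to be made precise.

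(i) There, (A5) is called bounded variance but is displayed without the square. We take it to mean variance. With only a first moment the theorem is false (Section 4.1).

(ii) The noise in (A3) is defined there at an unspecified parameter value. We evaluate each gradient where the algorithm evaluates it. With fresh mini-batches, each $\xi^i_n$ has conditional mean zero given the past. So (A3) holds, and a uniform variance bound at fixed parameters gives (A5) by conditioning. Section 4.2 and Appendix B.2 treat the other readings.

Let $t(n)=\sum_{m<n}a(m)$, which tends to infinity by (A2). Let $\bar z$ be the piecewise linear curve with $\bar z(t(n))=z_n$. We record the position of agent $i$ by the step function
$$u^i(t)=z^i_n,\qquad t(n)\le t<t(n+1).$$
For $s\ge0$, let $z^s$ be the solution of the centralized ODE
$$\dot z^s(t)=q(z^s(t)),\qquad z^s(s)=\bar z(s).$$
By (A1) it is unique and defined for all real $t$.

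The first step is that every agent approaches the interpolated average.

**Lemma 1.** *Under (A1), (A2), (A4) and (A5), almost surely $u^i(t)-\bar z(t)\to0$ as $t\to\infty$, for every $i$.*

The second step turns this into tracking. The halves $t\ge s$ and $t\le s$ of the following statement are the two limits in Theorem 1 of [1].

**Theorem 1.** *Under (A1)–(A5), almost surely, for every $T>0$,*
$$\lim_{s\to\infty}\ \sup_{t\in[s-T,\,s+T]}\|\bar z(t)-z^s(t)\|=0 .$$

The synchronization schedule enters only through Lemma 1. This lets us reduce communication when each agent's own noise is centered, as it is for mini-batches.

**Corollary 1.** *Let synchronization occur at times $0=n_0<n_1<\cdots$ with $t(n_{\ell+1})-t(n_\ell)\to0$. Assume (A1)–(A5), with $n_\ell$ in place of $\ell K$ in (A4), and let each $\{\xi^i_n\}_n$ be a martingale difference sequence. Then the conclusion of Theorem 1 holds.*

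For example, with $a(n)=1/(n+1)$ one may take $n_\ell=\ell^r$ for any integer $r\ge1$. This uses at most $N^{1/r}$ synchronizations in $N$ steps.

Lemma 1 and Theorem 1 are proved in Appendix A, and Corollary 1 in Appendix B.1.

## 4 Toy Examples

The two examples below explain Remark 1. In both, $z=(w,\theta)\in\mathbb R^2$, $q^i(z)=-z$, $a(n)=1/(n+2)$ and $z_0=(0,1)$. Thus (A1) and (A2) hold, the gradient divergence is zero, and (1) gives
$$z_n=\frac{z_0+M_0+\dots+M_{n-1}}{n+1}. \tag{2}$$
If $z_n\to c\ne0$, then (A4) holds but tracking fails, because
$$\|\bar z(s+T)-z^s(s+T)\|\to(1-e^{-T})\|c\|>0 .$$

### 4.1 Noise with Only a First Moment Bound

Take $B=1$. At a point with $0<\theta\le1$, let the noise be
$$\xi=\big(1-\theta^{-2}\mathbf 1\{U<\theta^2\},\ 0\big),$$
where $U$ is uniform on $[0,1]$ and drawn afresh at each step. At other points let $\xi=0$. At every point $\mathbb E\xi=0$ and $\mathbb E\|\xi\|\le2$, so (A3) and the first moment version of (A5) hold.

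By (2), $\theta_n=1/(n+1)$. Since $\sum_n\theta_n^2<\infty$, the Borel–Cantelli lemma shows that almost surely $M_n=(1,0)$ for all large $n$. Hence $z_n\to(1,0)$, and tracking fails.

### 4.2 Noise Centered Only at a Common Point

Take $B=K=2$ and $p_1=p_2=1/2$. Put $\beta(z)=(1,\operatorname{sgn}w)$, and use the deterministic, biased estimates
$$\tilde q^1=q+\beta,\qquad \tilde q^2=q-\beta .$$
The errors are bounded, and $\sum_ip_i\tilde q^i(z)-q(z)=0$ at every $z$.

The first coordinate of $M_n$ is always zero, so $w_n=0$. At even $n$ the agents agree, and $M_n=0$. At odd $n$ we have $w^1_n=-w^2_n>0$, and $M_n=(0,1)$. Hence $z_n\to(0,1/2)$, and tracking fails. Centering at a common point therefore cannot, by itself, replace (A3).

## 5 Conclusions and Future Directions

The tracking theorem for FedGAN follows from an induction over the $K$ steps of a round and one scalar differential inequality. No bound on the heterogeneity of the data is needed. Corollary 1 also bears on the robustness to reduced communication observed in [1]: for asymptotic tracking, rounds may contain more and more steps, provided their duration in ODE time tends to zero.

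As in [1], boundedness of the iterates is assumed, and convergence to an equilibrium needs further information about the ODE. It would be useful to have an equally short analysis of Adam with constant learning rates, which is the optimizer in the image and time series experiments of [1].

## Appendix A: Proof of Lemma 1 and Theorem 1

We use the martingale convergence theorem in the following form [12, Section 12.1, applied to each coordinate]. *If $\{X_n\}$ is a martingale difference sequence in $\mathbb R^d$ with $\sum_n\mathbb E\|X_n\|^2<\infty$, then $\sum_nX_n$ converges almost surely.*

**Proof of Lemma 1.** By (A2) and (A5), $\mathbb E\sum_n\|a(n)\xi^i_n\|^2<\infty$, so $a(n)\xi^i_n\to0$ almost surely. Fix a sample path on which this holds for all $i$ and the bound in (A4) holds. By (A1) and $a(n)\to0$, the step
$$\Delta^i_n=a(n)q^i(z^i_n)+a(n)\xi^i_n$$
tends to zero along any subsequence on which $z^i_n$ is bounded.

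For $0\le k<K$ we have $z^i_{\ell K+k}=z_{\ell K}+\sum_{j<k}\Delta^i_{\ell K+j}$. So, by (A4) and induction on $k$, the sequence $z^i_{\ell K+k}$ is bounded in $\ell$ and $\Delta^i_{\ell K+k}\to0$ as $\ell\to\infty$.

For $t(\ell K)\le t<t(\ell K+K)$, both $u^i(t)$ and, by (1), $\bar z(t)$ lie within $\sum_{k<K}\max_j\|\Delta^j_{\ell K+k}\|$ of $z_{\ell K}$. This radius tends to zero. ∎

**Proof of Theorem 1.** Convexity and (A5) give $\mathbb E\|M_n\|^2\le\sigma^2$. By (A2), (A3) and martingale convergence, $S=\sum_na(n)M_n$ converges almost surely. Fix a sample path on which it converges and Lemma 1 holds. Put
$$x(t)=z_0+S+\int_0^t\sum_ip_iq^i(u^i(\tau))\,d\tau. \tag{3}$$
By (1), $x-\bar z$ is piecewise linear, with value $\sum_{m\ge n}a(m)M_m$ at the node $t(n)$. Hence $x(t)-\bar z(t)\to0$.

Let $\varepsilon>0$. By this limit and Lemma 1, there is a time $t_\varepsilon$ from which all the points $\bar z(t),u^1(t),\dots,u^B(t)$ lie within $\varepsilon$ of $x(t)$. Take $s\ge t_\varepsilon+T$, and on $[s-T,s+T]$ define the positive Lipschitz function
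$$f(t)=\varepsilon+\|x(t)-z^s(t)\| .$$
All those points then lie within $f(t)$ of $z^s(t)$. So (A1) gives, almost everywhere,
$$|\dot f|\le\|\dot x-\dot z^s\|=\Big\|\sum_ip_i\big(q^i(u^i)-q^i(z^s)\big)\Big\|\le Lf. \tag{4}$$
Thus $\log f$ is $L$-Lipschitz. Also $f(s)\le2\varepsilon$, because $z^s(s)=\bar z(s)$. Therefore
$$\|\bar z(t)-z^s(t)\|\le f(t)\le2\varepsilon e^{LT}\qquad\text{for }|t-s|\le T .$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎

## Appendix B: Extensions

### B.1 Growing Synchronization Intervals

**Proof of Corollary 1.** It suffices to recover the conclusion of Lemma 1. With maxima taken over all $i$ and $n_\ell\le n\le n_{\ell+1}$, put
$$\rho_\ell=\max\Big\|\sum_{k=n_\ell}^{n-1}\Delta^i_k\Big\|,\qquad \eta_\ell=\max\Big\|\sum_{k=n_\ell}^{n-1}a(k)\xi^i_k\Big\| .$$
Almost surely each series $\sum_ka(k)\xi^i_k$ converges, so $\eta_\ell\to0$. Almost surely $C=\sup_{i,\ell}\|q^i(z_{n_\ell})\|$ is finite, by (A1) and (A4).

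For $n_\ell\le k<n_{\ell+1}$ we have $\|z^i_k-z_{n_\ell}\|\le\rho_\ell$. Hence
$$\rho_\ell\le\big(t(n_{\ell+1})-t(n_\ell)\big)(C+L\rho_\ell)+\eta_\ell ,$$
which forces $\rho_\ell\to0$. During round $\ell$, both $u^i(t)$ and $\bar z(t)$ lie within $\rho_\ell$ of $z_{n_\ell}$. ∎

### B.2 Other Readings of (A3)

The proof of Theorem 1 tolerates a vanishing error in the drift. Suppose that the conclusion of Lemma 1 holds and that
$$z_{n+1}-z_n=a(n)\Big(\sum_ip_iq^i(z^i_n)+e_n+M'_n\Big), \tag{5}$$
where almost surely $e_n\to0$ and $\sum_na(n)M'_n$ converges. In (3), take this series as $S$ and add $e_n$ to the integrand on $[t(n),t(n+1))$. Again $x-\bar z\to0$. Eventually $\|e_n\|\le\varepsilon\le f$, so (4) holds with $L+1$ in place of $L$, and tracking follows.

Lemma 1 does not use (A3), so this observation covers the following two readings. In both, (5) holds with $e_n=M_n-M'_n$.

*Noise measured against the centralized gradient.* Suppose (A3) is imposed instead on
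$$M'_n=\sum_ip_i\tilde q^i_n(z^i_n)-q(z_n).$$
Then $\|e_n\|\le L\max_i\|z^i_n-z_n\|\to0$ by Lemma 1. To see that the series converges, let $m=K\lfloor n/K\rfloor$. The $q^i$ grow at most linearly, the learning rates are bounded, and $n-m<K$. So for a deterministic constant $C$,
$$\|M'_n\|\le C\Big(1+\|z_m\|+\sum_i\sum_{k=m}^n\|\xi^i_k\|\Big).$$
Since $z_{k+1}=z_k+a(k)(q(z_k)+M'_k)$, the point $z_m$ is a function of $M'_0,\dots,M'_{m-1}$. For each integer $R$, the variables $M'_n\mathbf 1\{\|z_m\|\le R\}$ are therefore martingale differences with bounded second moments. Their sum with weights $a(n)$ converges almost surely. By (A4), almost surely some $R$ makes all the indicators equal to one.

*Noise evaluated at the average.* Suppose instead that
$$M'_n=\sum_ip_i\tilde q^i_n(z_n)-q(z_n)$$
is a martingale difference sequence with bounded second moments. Section 4.2 shows that some further condition is needed. If the local estimates are unbiased, (A3) holds and Theorem 1 applies. If they may be biased but the maps $\tilde q^i_n$ are $L$-Lipschitz, then $\|e_n\|\le2L\max_i\|z^i_n-z_n\|\to0$, and (5) applies.

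### B.3 Two Time-Scale Updates

Let the generator use a learning rate $b(n)=o(a(n))$, and assume (A1)–(A5). The proof of Lemma 1 is unchanged, and it shows that the local iterates are bounded. Write $M_n=(M^w_n,M^\theta_n)$. Then (5) holds with $(g^i,0)$ in place of $q^i$ and
$$e_n=\Big(0,\ \frac{b(n)}{a(n)}\sum_ip_ih^i(z^i_n)\Big),\qquad M'_n=\Big(M^w_n,\ \frac{b(n)}{a(n)}M^\theta_n\Big).$$
Here $e_n\to0$ almost surely, and $\{M'_n\}$ is a martingale difference sequence with bounded second moments. So $\bar z$ tracks the ODE $\dot w=g(\theta,w)$, $\dot\theta=0$ in the sense of Theorem 1. This is the tracking statement behind the two time-scale analysis in Appendix A of [1]. We do not reprove the limit set theorems which that appendix quotes from [3].
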